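# A SHORT PROOF OF ROBINSON'S CONTINUITY THEOREM FOR INVERSE SUMS OF MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $F$ and $G$ be monotone operators in $\mathbb R^n$, with $F^{-1}$ strictly monotone. Robinson showed that $(F+G)^{-1}$ splits by means of a single-valued function $\Phi$, and that if both operators are maximal then $\Phi$ is continuous on the interior of the image of $F+G$. We prove this continuity theorem using only the definitions and one convergent subsequence. The proof requires maximality of $F$ but not of $G$. Short proofs of the splitting formula and of its application to monotone linear generalized equations are included.

AMS (MOS) Subject Classifications: 47H05, 90C33.

Key Words: Monotone operators, inverse sums, continuity, generalized equations

## SIGNIFICANCE AND EXPLANATION

Many equilibrium problems ask for a point at which the sum of two monotone operators takes a prescribed value. If one operator has a strictly monotone inverse, all solutions divide that value between the two operators in the same way. It is then natural to ask whether this division is stable when the value changes.

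In finite dimensions the answer is yes, provided that the same operator is maximal and that the problem remains solvable for all nearby values. The original proof drew on much of the theory of maximal monotone operators. The one given here can be read without knowing any of that theory.

## 1. INTRODUCTION.

This paper gives an elementary proof of a theorem of Robinson [9, Th. 2]. The theorem concerns maximal monotone operators $F$ and $G$ in $\mathbb R^n$ with $F^{-1}$ strictly monotone, and it asserts that $\Phi=(I+G\circ F^{-1})^{-1}$ is continuous on the interior of the image of $F+G$. In Section 2 we construct $\Phi$ and prove the theorem, without assuming that $G$ is maximal. In Section 3 we derive Robinson's description of the solution set of a monotone linear generalized equation, so that all three results of [9] are proved here.

The proof in [9] is the only earlier one that we know. It first shows that the domain of $F$ is open, using the behavior of a maximal monotone operator at the boundary of its domain. It then invokes the near convexity of such domains, the theorem on maximality of a sum, and the local boundedness theorem. Finally, it proves by separate limiting arguments that $\Phi$ is closed and locally bounded, the latter with the aid of a separation theorem. We replace all of this by a single passage to the limit, and the only theorem we use for it is that of Bolzano and Weierstrass.

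We work throughout in $\mathbb R^n$ and identify each (possibly multivalued) operator with its graph. An operator $T$ is *monotone* if $\langle x-x',w-w'\rangle\ge 0$ whenever $(x,w),(x',w')\in T$. Its inverse $T^{-1}:=\{(w,x)\mid (x,w)\in T\}$ is *strictly monotone* if, in addition, this product vanishes only when $w=w'$. A monotone $T$ is *maximal* if it contains every pair $(p,q)$ such that $\langle p-z,q-f\rangle\ge0$ for all $(z,f)\in T$. We write $\operatorname{im}T$ for the union of the sets $T(x)$.

## 2. CONTINUITY OF THE SPLITTING FUNCTION.

Let $F$ and $G$ be monotone. We shall say that a pair $(x,w)$ *splits* $y$ if
$$w\in F(x),\qquad y-w\in G(x).$$
If $(x,w)$ splits $y$ and $(x',w')$ splits $y'$, then
$$0\le\langle x-x',w-w'\rangle\le\langle x-x',y-y'\rangle. \tag{2.1}$$
The first inequality is the monotonicity of $F$, and the second is that of $G$. The following proposition and its argument are Robinson's [9, Prop. 1].

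**PROPOSITION 1:** *Assume that $F$ and $G$ are monotone operators in $\mathbb R^n$ and that $F^{-1}$ is strictly monotone. Put $\Phi:=(I+G\circ F^{-1})^{-1}$. Then $\Phi$ is single-valued with domain $\operatorname{im}(F+G)$, and $\Phi(y)$ is the common second member of all pairs that split $y$. Moreover,*
$$(F+G)^{-1}(y)=F^{-1}(\Phi(y))\cap G^{-1}(y-\Phi(y))\qquad\text{for } y\in\operatorname{im}(F+G). \tag{2.2}$$

**PROOF:** By definition, $w\in\Phi(y)$ means that $(x,w)$ splits $y$ for some $x$, while $x\in(F+G)^{-1}(y)$ means that $(x,w)$ splits $y$ for some $w$. Hence $\Phi$ has domain $\operatorname{im}(F+G)$. If $y=y'$ in (2.1), the middle term vanishes, so $w=w'$ by strict monotonicity. Thus $\Phi$ is single-valued, and $x\in(F+G)^{-1}(y)$ exactly when $(x,\Phi(y))$ splits $y$. This is (2.2). ∎

We come now to the main result. The idea is to shrink each splitting pair toward a fixed one, far enough to make the sequence of pairs bounded. The shrunken pairs need not belong to $F$, but (2.1) will force their limit to do so.

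**THEOREM 2:** *Let $F$ be a maximal monotone operator in $\mathbb R^n$ whose inverse is strictly monotone, and let $G$ be any monotone operator in $\mathbb R^n$. Then $\Phi$ is continuous at every interior point of $\operatorname{im}(F+G)$.*

**PROOF:** Let $y_0$ be such a point, split by $(x_0,w_0)$. Replacing $F$ by $F(x_0+\cdot)-w_0$ and $G$ by $G(x_0+\cdot)-(y_0-w_0)$, we may assume that $x_0=w_0=y_0=0$. In particular, $(0,0)\in F$.

Let $y_k\to0$, and let $(x_k,w_k)$ split $y_k$. It suffices to find a subsequence along which $w_k=\Phi(y_k)$ tends to $0$. Put $t_k:=(1+\|x_k\|+\|w_k\|)^{-1}\in(0,1]$, and pass to a subsequence for which
$$(t_k,\ t_kx_k,\ t_kw_k)\to(t,p,q),\qquad t+\|p\|+\|q\|=1 .$$
We shall show that $q=0$ and $t>0$, whence $w_k\to q/t=0$.

By (2.1),
$$0\le t_k\langle x_k,w_k\rangle\le\langle t_kx_k,y_k\rangle\to0,$$
and therefore $\langle p,q\rangle=\lim t_k^2\langle x_k,w_k\rangle=0$. For any $(z,f)\in F$, monotonicity with respect to $(x_k,w_k)$ and $(0,0)$ gives
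$$
\begin{aligned}
0&\le t_k\langle x_k-z,\,w_k-f\rangle+(1-t_k)\langle z,f\rangle\\
&=t_k\langle x_k,w_k\rangle-\langle t_kx_k,f\rangle-\langle z,t_kw_k\rangle+\langle z,f\rangle\ \longrightarrow\ \langle p-z,\,q-f\rangle .
\end{aligned}\tag{2.3}
$$
As $F$ is maximal, $(p,q)\in F$. Since also $(0,0)\in F$ and $\langle p,q\rangle=0$, strict monotonicity of $F^{-1}$ yields $q=0$.

If $t$ were $0$, we should then have $\|p\|=1$. Because $0$ is interior to $\operatorname{im}(F+G)$, there are $\varepsilon>0$ and $u$ with $\varepsilon p\in(F+G)(u)$. But then (2.1) would give
$$0\le t_k\langle x_k-u,\ y_k-\varepsilon p\rangle\to-\varepsilon,$$
which is impossible. Hence $t>0$. ∎

The devices in this proof have earlier sources, although it uses no result from them. Testing a limit against the whole graph goes back to Minty [7]. The combination of inequalities in (2.3) is an approximate form of the calculation by which Passty [8, Th. 21] proved that the values of a parallel sum of maximal monotone operators are convex. That calculation is reproduced in [3, Th. 3.3], and it can also be viewed as the convexity of Fitzpatrick's function [6]. Rescaling a possibly unbounded sequence in order to exploit strict monotonicity is familiar for single-valued maps; see Dal Maso and Murat [5] and, recently, Tóth [11, Th. 3]. The last paragraph of the proof is the usual finite-dimensional argument for local boundedness (cf. [10]). Finally, in later terminology $\Phi(y)$ is the solution of the dual problem of Attouch and Théra [2].

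The contribution here is to rescale $x_k$ and $w_k$ together and to apply the maximality of $F$ to the rescaled limit. One then needs no prior bound on either sequence, no information about the domains, and no closedness of $G$.

The maximality of $F$ cannot also be omitted. Let $L=\{0\}\times\mathbb R\subset\mathbb R^2$, and let $G$ be the maximal monotone operator with graph $L\times L^\perp$. For an arbitrary function $\varphi:\mathbb R\to\mathbb R$, define $F(0,s):=(\varphi(s),s)$, with $F$ empty off $L$. The monotonicity product for $F$ is $(s-s')^2$, so $F^{-1}$ is strictly monotone. Here $\operatorname{im}(F+G)=\mathbb R^2$, but $\Phi(\eta_1,\eta_2)=(\varphi(\eta_2),\eta_2)$ is discontinuous whenever $\varphi$ is.

## 3. CONSEQUENCES FOR LINEAR GENERALIZED EQUATIONS.

We turn to the problem
$$0\in Ax+a+M(x), \tag{3.1}$$
in which $A$ is an $n\times n$ matrix and $a\in\mathbb R^n$. Write $S:=\frac12(A+A^T)$ and $K:=\frac12(A-A^T)$.

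For a nonempty closed convex cone $C$, let $C^*:=\{v\mid\langle c,v\rangle\ge0\text{ for all }c\in C\}$. The normal cone operator $\partial\psi_C$ is given by
$$-v\in\partial\psi_C(x)\iff x\in C,\quad v\in C^*,\quad\langle x,v\rangle=0. \tag{3.2}$$
The next theorem is [9, Th. 3]. It extends a result of Adler and Gale [1] for the non-negative orthant, and we follow Robinson's derivation.

**THEOREM 3:** *Let $A$ be positive semidefinite (not necessarily symmetric), let $M$ be monotone, and let $x_0$ solve (3.1). Then $x$ solves (3.1) if and only if*
$$S(x-x_0)=0\quad\text{and}\quad 0\in Kx+(Sx_0+a)+M(x). \tag{3.3}$$
*When $M=\partial\psi_C$ for a closed convex cone $C$, these conditions are equivalent to*
$$S(x-x_0)=0,\qquad x\in C,\qquad Ax+a\in C^*,\qquad\langle x,Sx_0+a\rangle=0. \tag{3.4}$$

**PROOF:** Take $F=S$ and $G=K+a+M$. Both are monotone, and $F^{-1}$ is strictly monotone because $\langle z,Sz\rangle=\|S^{1/2}z\|^2$ vanishes only if $Sz=0$. The pair $(x_0,Sx_0)$ splits $0$, so $\Phi(0)=Sx_0$ and (2.2) becomes (3.3).

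If $S(x-x_0)=0$, then the vector $v:=Kx+Sx_0+a$ equals $Ax+a$. Also $\langle x,v\rangle=\langle x,Sx_0+a\rangle$, since $K$ is skew. Thus (3.2) converts (3.3) into (3.4). ∎

Theorem 2 adds a stability statement. A monotone linear map on $\mathbb R^n$ is maximal [4, Ch. 2], so we may take $F=S$, $G=K+M$ and $y=-a$. For positive semidefinite $A$ and any monotone $M$, it follows that the vector $Sx_0$ depends continuously on $a$ in the interior of the set of those $a$ for which (3.1) is solvable.

The restriction to the interior is needed, here and in Theorem 2, even if both operators are maximal. In $\mathbb R^3$ let $F(x):=(x_1,0,0)$ and $G:=\partial\psi_C$, where
$$C:=\{c\mid c_1-rc_2+r^2c_3\ge0\text{ for all }r\in\mathbb R\}.$$
The normal cone operator of a nonempty closed convex set is maximal monotone [4, Ch. 2], so $G$ is maximal. For $s>0$, the point $x=(1,2/s,1/s^2)$ belongs to $C$, because $1-2r/s+r^2/s^2=(1-r/s)^2$. The point $v=(1,-s,s^2)$ belongs to $C^*$ by the definition of $C$, and $\langle x,v\rangle=0$. By (3.2), the pair $(x,F(x))$ splits $F(x)-v=(0,s,-s^2)$. Hence $\Phi(0,s,-s^2)=(1,0,0)$ for every $s>0$, whereas $\Phi(0)=0$.
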